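# Approximating Regular Concepts and Planar Concepts in One Pass over Random Instances

Claude

*Autonomous unpublished manuscript*

Problem Area: Concept Learning
General Approach: Instance-Based Algorithms
Evaluation Criteria: Theoretical

## Abstract

The growth algorithm saves only the training instances that it misclassifies. Kibler and Aha (1988) argued that it learns a polygon to within distance $\epsilon$ of the boundary if it may reread its training set, and they conjectured that rereading is unnecessary. We prove that one pass suffices for independent, noise-free instances whose density on the unit cube is bounded above and away from zero.

Our first result holds in every fixed dimension $d\ge2$, provided that the concept and its complement each fill a fixed fraction of every ball centered on the boundary. After a number of instances polynomial in $1/\epsilon$ and $1/\delta$, with probability $1-\delta$, *every* point at least $\epsilon$ from the boundary is classified correctly and remains so. In the plane we obtain one polynomial bound for all Borel concepts, valid at each prescribed sample size. We also show that a logarithmic dependence on $1/\delta$ is impossible, even for half of a square and even with rereading. Our upper and lower bounds do not have matching exponents.

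## 1 Introduction

This paper concerns the shape of the concept descriptions produced by instance-based learning algorithms. Such an algorithm keeps a *concept set* of labeled instances and gives each new point the label of its nearest neighbor in that set. We ask when all of the resulting errors lie within distance $\epsilon$ of the concept's boundary. A description with this property is an *$\epsilon$-approximation*.

Kibler and Aha (1988) posed this question for polygons in the unit square. They treated the *proximity* algorithm, which saves every instance, and the *growth* algorithm, which saves only its mistakes. Their argument for the growth algorithm passes repeatedly through the training set, as does Hart's (1968) condensed nearest neighbor rule. They left the single-pass algorithm, later named IB2, as a conjecture.

The proximity algorithm is now well understood. It gives an $\epsilon$-approximation once the sample is $\epsilon$-dense, which takes $O(\epsilon^{-d}\log(1/\epsilon\delta))$ instances. Aha, Kibler, and Albert (1991) developed this covering argument into a PAC analysis. Lachièze-Rey and Vega (2017) obtained the almost sure Hausdorff rate $(\log n/n)^{1/d}$ for Poisson samples, on a class of sets that includes fractals. Dasgupta and So (2023, 2024) bounded the mistake rate for much more general sequences of instances.

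Less is known when instances are discarded. Christiansen (2013) bounded the size of Hart's concept set. Joseph, Abu Bakr, and Lugo (2013) proved pointwise convergence for other selection rules. Flores-Velazco and Mount (2020) gave guarantees for all query points, using subsets built offline for that purpose. The packing argument used by Dasgupta and So also limits how *often* the growth algorithm errs far from the boundary. However, it does not exclude a long, thin Voronoi cell that carries the wrong label deep into the concept. We know of no earlier $\epsilon$-approximation theorem for a single pass.

Section 2 defines the algorithms. Section 3 proves that one pass suffices for a class of concepts that contains all polygons and polyhedra. Section 4 removes every assumption on the boundary in the plane. Section 5 gives lower bounds, one of which exposes a gap in the original multi-pass argument. Thus the conjectured convergence is true, but the sample size proposed for it is too small.

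## 2 A Family of Error-Driven Algorithms

The instance space is $\Omega=[0,1]^d$, with $d\ge2$. A *concept* is a Borel set $C\subseteq\Omega$, and the *label* of a point records whether it lies in $C$. Training instances $X_1,X_2,\ldots$ are independent and correctly labeled. Their common distribution $\mu$ has a density between $1/\Lambda$ and $\Lambda$.

```
1  Save X(1)
2  For t = 2, 3, ...
   2.1  Find the saved instance nearest to X(t)
   2.2  IF its label differs from the label of X(t)
        2.3  THEN save X(t)
        2.4  ELSE save or discard X(t), using only X(1), ..., X(t)
```

Figure 1: Error-driven algorithms. Saved instances are never moved or removed.

We call any algorithm of the form in Figure 1 *error-driven*, and an instance saved in line 2.3 a *mistake*. In line 2.4 the growth algorithm always discards and the proximity algorithm always saves. A thresholding algorithm saves when the nearest neighbor is too distant. We write $S_t$ for the concept set after $t$ instances and $R_t(y)$ for the distance from $y$ to $S_t$, with $S_0=\emptyset$ and $R_0=\infty$.

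The boundary $\partial C$ and the open balls $B(x,r)$ are taken relative to $\Omega$. We ignore the trivial case $\partial C=\emptyset$. The *margin* $m(x)$ is the distance from $x$ to $\partial C$, so $B(x,m(x))$ has a single label. A concept set is an *$\epsilon$-approximation* if every $x$ with $m(x)\ge\epsilon$ has the same label as all of its nearest saved instances. The learned concept then contains the $\epsilon$-core of $C$ and lies in its $\epsilon$-neighborhood, as Kibler and Aha require.

The letters $c$ and $K$ denote small and large positive constants whose values may change from line to line. They depend only on $d$, $\Lambda$ and, in Section 3, the parameter $\theta$.

## 3 Convergence for Regular Concepts

We call $C$ *$\theta$-regular* if, for every $z\in\partial C$ and $0<r\le\sqrt d$, each label occupies volume at least $\theta r^d$ in $B(z,r)$. In set estimation such sets are called bi-standard. Every finite union of full-dimensional convex polytopes is $\theta$-regular for some $\theta>0$. So is the von Koch snowflake, whose boundary has infinite length (Lachièze-Rey & Vega, 2017).

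**Theorem 1.** *There is a constant $A=A(d,\Lambda,\theta)$ with the following property. Run any error-driven algorithm on a $\theta$-regular concept. Let $\epsilon,\delta\in(0,1/2]$ and $N\ge(\epsilon\delta)^{-A}$. With probability at least $1-\delta$,*

$$R_N(x)<m(x)\quad\text{for every }x\text{ with }m(x)\ge\epsilon.$$

*In that case $S_n$ is an $\epsilon$-approximation for all $n\ge N$.*

The displayed condition is the selectivity condition of Ritter, Woodruff, Lowry, and Isenhour (1975), imposed here on unseen points.

The proof needs four lemmas. The first turns unambiguous predictions on the boundary into errors. Write

$$H(z,r)=\{x\in\Omega:\kappa r\le|x-z|<2r\},$$

where the lemma supplies the constant $\kappa$.

**Lemma 1.** *There is a constant $\kappa\in(0,1/2)$ such that, for each $z\in\partial C$ and $0<r\le\sqrt d$, some probability measure $\nu_{z,r}$ on $\{y\in\partial C:2\kappa r\le|y-z|<r\}$ has the following property. Let $g$ be a Borel function on this set with $0\le g\le\kappa r$. If a classifier is constant on each ball $B(y,g(y))$, then its errors in $H(z,r)$ have $\mu$-measure at least $cr^{d-1}\int g\,d\nu_{z,r}$.*

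Proof: Let $P$ and $Q$ be the two labeled parts of $B(z,r)$. We have $\int|P\cap(Q-v)|\,dv=|P||Q|$, and the integrand vanishes for $|v|>2r$. Hence $|P\cap(Q-v)|\ge cr^d$ for some $v\ne0$. Each line parallel to $v$ through this set meets both labels in the convex set $B(z,r)$, so it meets $\partial C$ there. The projection of $\partial C\cap B(z,r)$ along $v$ therefore has $(d-1)$-volume at least $cr^{d-1}$.

For small $\kappa$ the same is true, with a smaller $c$, of some compact set $F\subseteq\partial C\cap B(z,r)\setminus B(z,2\kappa r)$. Choose a uniform point in the projection of $F$ and take the lowest point of $F$ on the corresponding line. Let $\nu=\nu_{z,r}$ be the law of that point. Every ball of radius $\rho$ has $\nu$-measure at most $K(\rho/r)^{d-1}$.

The Vitali covering lemma gives disjoint balls $B(y_i,g(y_i))$ such that every nonempty $B(y,g(y))$ meets one of them with $g(y)\le2g(y_i)$. Hence

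$$\int g\,d\nu\le\sum_i2g(y_i)\,\nu\big(B(y_i,3g(y_i))\big)\le Kr^{1-d}\sum_i g(y_i)^d.$$

The disjoint balls lie in $H(z,r)$. By regularity, the $i$th contains errors of volume at least $\theta g(y_i)^d$. ■

A mistake $X_t$ is *fresh at $(z,r)$* if it lies in $H(z,r)$ and $R_{t-1}(z)\ge10r$. Throughout this section we put $s=\kappa r/5$. A *target* for $(z,r)$ is a ball $G\subseteq B(z,s)$ of radius $s/4$ that is centered in $\Omega$ and has a single label.

Given a target, a fresh mistake starts a *trial*, which consists of the next two instances to fall in $B(z,3r)$. The trial *succeeds* if the first lies in $B(z,s)$ with the label opposite to that of $G$, and the second lies in $G$.

**Lemma 2.** *Conditionally on the past, a trial succeeds with probability at least a constant $\sigma>0$. A successful trial saves an instance in its target.*

Proof: Both prescribed regions have measure at least $cr^d$, while $\mu(B(z,3r))\le Kr^d$. This proves the first claim.

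Let $p$ be the fresh mistake, so that $5s\le|p-z|<2r$. Every point of $B(z,s)$ is closer to $p$ than to any point outside $B(z,3r)$. If $p$ has the label opposite to that of $G$, then so do both possible nearest neighbors of the second instance. Otherwise the first instance is a mistake and is saved. It is then within $2s$ of the second, whereas $p$ is more than $4s$ away. In either case the second instance is a mistake. ■

We next show that fresh mistakes occur. We will twice use a standard supermartingale bound. If indicators $I_t$ have successive conditional probabilities $h_t$, then $1-(1-e^{-1})h\le e^{-h/2}$ gives

$$\mathbb E\exp\Big(\sum_{t\le n}(h_t/2-I_t)\Big)\le1.\tag{1}$$

For $z\in\partial C$, let $r_t$ be the largest integer power of two with $10r_t\le R_t(z)$. We call $X_t$ *fresh at $z$* if it is a fresh mistake at $(z,r_{t-1})$. Each such mistake divides the distance from $z$ to the concept set by at least five.

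**Lemma 3.** *For each $z\in\partial C$ and $n\ge2$, with probability at least $1-Kn^{-c}$, at least $c\log n$ of the first $n$ instances are fresh at $z$.*

Proof: Errors near $z$ can be rare if saved instances are almost equidistant from the boundary points. We show that such near ties take a long time to form.

Fix a sequence $Y=(y_r)$, indexed by the powers of two up to $\sqrt d$, with $y_r\in B(z,r)$. Let $\xi_1=|X_1-z|^d$. For $t\ge2$, let $\xi_t$ be the least of $|X_t-z|^d$ and the two numbers

$$\big|\,|X_t-y|^d-R_{t-1}(y)^d\,\big|,\qquad y\in\{y_{r_{t-1}},\,y_{r_{t-1}/2}\}.$$

The volumes of a ball and two spherical shells give $\Pr(\xi_t\le u\mid\text{past})\le Ku$. Put $u_t=\min_{i\le t}\xi_i$.

Let $r=r_t$ and $y=y_r$. Let $\gamma$ be the difference between the two smallest distances from $y$ to members of $S_t$, or $\infty$ if there is only one member. We claim that

$$r^{d-1}\min(\gamma,r)\ge cu_t.\tag{2}$$

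If $\gamma\ge r$, this follows from $u_t\le R_t(z)^d<(20r)^d$. If $\gamma<r$, both of the nearest instances are within $22r$ of $y$. Let $X_i$ be the later one. The distance to the earlier one is $R_{i-1}(y)$. Thus $10r\le R_{i-1}(z)<23r$, and $r_{i-1}$ is $r$ or $2r$. It follows that $\xi_i\le d(22r)^{d-1}\gamma$, which proves (2).

Now draw each $y_r$ from $\nu_{z,r}$, independently of everything else. The classifier is constant on $B(y,\gamma/2)$, so Lemma 1 applies with $g=\kappa\min(\gamma,r)$. By (2), the conditional probability that $X_{t+1}$ is fresh at $z$ is at least $4\eta\,\mathbb E_Yu_t$, for a constant $\eta>0$. Let $F_n$ count the instances fresh at $z$ up to time $n$. By (1), the Cauchy–Schwarz inequality and Jensen's inequality,

$$\big(\mathbb Ee^{-F_n/2}\big)^2\le\mathbb E_Y\,\mathbb E\exp\Big(-2\eta\sum_{t<n}u_t\Big).\tag{3}$$

For fixed $Y$ and $0<\beta<1$,

$$\mathbb E[u_{t+1}^{-\beta}\mid\text{past}]\le u_t^{-\beta}+\int_0^{u_t}\beta u^{-\beta-1}Ku\,du=u_t^{-\beta}\Big(1+\frac{K\beta u_t}{1-\beta}\Big).$$

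Choose $\beta$ so that $K\beta/(1-\beta)\le\eta$. Then $u_n^{-\beta}\exp(-\eta\sum_{t<n}u_t)$ is a supermartingale with mean at most $\mathbb E\xi_1^{-\beta}\le K$. Since $u_t$ is nonincreasing,

$$\exp\Big(-\eta\sum_{t<n}u_t\Big)\le e^{-\eta(n-1)u_n}\le\big(\eta(n-1)u_n\big)^{-\beta}.$$

So the right side of (3) is at most $Kn^{-\beta}$. Markov's inequality gives $\Pr(F_n<\frac\beta2\log n)\le Kn^{-\beta/4}$. ■

The failure probability in Lemma 3 is too large to be summed over all the places that need a successful trial. The next lemma gives an exponential bound when many places can serve the same purpose.

**Lemma 4.** *Fix $n$, a radius $r\le\sqrt d$, and a finite set of sites $z\in\partial C$ at mutual distances at least $100r$, each with a target. Call a site approached if $10r\le R_t(z)\le23r$ for some $t\le n$. Let $E$ be the event that each $B(z,3r)$ receives at least two instances in each of the time intervals $(n,2n]$ and $(2n,3n]$. Then*

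$$\Pr(E,\ \text{at least }k\text{ sites are approached, and }S_{3n}\text{ misses every target})\le2e^{-ck}.$$

Proof: The balls $B(z,50r)$ are disjoint. Let $h_t$ be the probability that $X_t$ is a fresh mistake at some $(z,r)$, given the past and given which of these balls, if any, contains $X_t$.

Suppose that $E$ holds and that $z$ is approached at time $\tau$. For $y\in B(z,r)$ put

$$\psi_t(y)=\min(R_t(y),30r),\qquad\Delta_t(y)=\psi_{t-1}(y)-\psi_t(y).$$

Then $\sum_{t\le\tau}\Delta_t(y)\ge30r-24r=6r$.

If $t\le\tau$ and $\Delta_t(y)>0$, then $X_t$ is saved and lies in $B(z,50r)$. It is closer to $y$, by at least $\Delta_t(y)$, than every earlier saved instance and every point outside $B(z,50r)$. So until the next instance falls in $B(z,50r)$, the classifier is constant on $B(y,\Delta_t(y)/2)$ and $B(z,10r)$ contains no saved instance. That next instance arrives at a time $t'\le2n$. Lemma 1, with $g=\kappa\Delta_t/30$, gives

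$$h_{t'}\ge\frac cr\int\Delta_t\,d\nu_{z,r}.$$

Different times $t$ give different times $t'$. Hence each approached site contributes at least a constant to $\sum_{t\le2n}h_t$, however small the individual steps $\Delta_t$ may be.

By (1), except with probability $e^{-ck}$, the event in the lemma therefore implies that at least $ck$ trials start by time $2n$. Each site has at most one trial. On $E$ these trials all end by time $3n$, so by Lemma 2 they must all fail.

Give each site a weight, equal to 1 until its trial starts. Afterwards the weight is the current conditional probability that the trial fails, divided by that probability at its start. Each weight is a bounded martingale that changes only when an instance falls in $B(z,3r)$. These balls are disjoint, so the product of the weights is a martingale of mean 1. Allow trials to start only up to time $2n$. If at least $ck$ start and all fail, the product ends at $(1-\sigma)^{-ck}$ or more. This has probability at most $(1-\sigma)^{ck}$. ■

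Proof of Theorem 1: Let $O=\{o\in\Omega:m(o)=\epsilon\}$. If $m(x)\ge\epsilon$, the segment from $x$ to a nearest boundary point contains some $o\in O$ with $B(o,\epsilon)\subseteq B(x,m(x))$. It suffices to save an instance in every such ball. Write each $o\in O$ as $z+\epsilon e$, with $z\in\partial C$ and $|e|=1$. We call $z$ its *foot* and $e$ its *direction*.

Put $a=\kappa/5280$. A large constant integer $I$ and a small $\alpha\le\epsilon$ will be chosen at the end, in that order. Define

$$\rho_i=\alpha\epsilon(3\alpha/a)^i\quad(0\le i\le I),\qquad\lambda=\rho_I,\qquad M=\lceil\log^3(1/\lambda)\rceil.$$

For small $\alpha$ we have $\alpha^{I+2}\le\lambda\le\alpha^{I/2}$.

Let $n=\lceil\lambda^{-K_1}\rceil$, with $K_1$ a large constant. With probability at least $1-K\lambda$, both of the following hold.

- (i) Every $z\in\partial C$ has $R_n(z)<\lambda/4$.
- (ii) Every ball of radius $\lambda/100$ centered in $\Omega$ receives at least two instances in each of $(n,2n]$ and $(2n,3n]$.

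For (i), apply Lemma 3 to a $\lambda/8$-net of $\partial C$ with at most $K\lambda^{-d}$ points. For (ii), take a union bound over the cells of a grid of side $c\lambda$.

Call $o\in O$ *crowded* if, for some $1\le i\le I$, the ball $B(o,\epsilon+a\rho_i)$ contains $M$ boundary points at mutual distances at least $\rho_i$. Otherwise call $o$ *isolated*. We treat the two kinds separately.

*1. Crowded points.* Fix an $a\lambda$-net $O'\subseteq O$ with at most $K\lambda^{-d}$ points. For each $o'\in O'$ and each power of two $r\in[\lambda/88,\epsilon]$, choose a maximal $r$-separated set of sites in $\partial C\cap B(o',\epsilon+176ar)$. Split it into at most $K$ classes, each $100r$-separated.

Give a site $z$ the target of radius $s/4$ whose center is at distance $s/2$ from $z$ on the segment to $o'$. Since $s/4=264ar$, this target lies in

$$B(o',|z-o'|-s/4)\subseteq B(o',\epsilon-88ar)\subseteq B(o',\epsilon-a\lambda).$$

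It therefore has a single label, and it lies in $B(o,\epsilon)$ whenever $|o-o'|\le a\lambda$.

Suppose that (i) holds and that $o$ is crowded at scale $\rho=\rho_i$, with boundary points $z_1,\ldots,z_M$. Choose $o'\in O'$ within $a\lambda$ of $o$. The balls $B(z_j,\rho/4)$ are disjoint, and each contains a saved instance by time $n$. Number them in the order in which this first happens. For $j\ge2$, let $D_j$ be the distance from $z_j$ to the concept set just before it happens for $z_j$. Then

$$\rho/4\le D_j\le\tfrac54|z_j-z_l|\qquad(l<j).$$

Take the power of two $r$ with $11r\le D_j<22r$. It lies in $[\rho/88,\epsilon]$, and $z_j\in B(o',\epsilon+2a\rho)\subseteq B(o',\epsilon+176ar)$. Hence a site of scale $r$ lies within $r$ of $z_j$, and that site is approached. Two points $z_j$ with the same $r$ are more than $8r$ apart, so they give different sites.

There are at most $K\log(1/\lambda)$ classes over all scales. One of them thus has at least $c\log^2(1/\lambda)$ approached sites. We apply Lemma 4 and sum over $o'$, the scale and the class. The probability that (i) and (ii) hold while $S_{3n}$ misses $B(o,\epsilon)$ for some crowded $o$ is at most

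$$K\lambda^{-d}\log(1/\lambda)\,e^{-c\log^2(1/\lambda)}\le K\lambda.$$

*2. Isolated points.* We first show that a few representatives approximate all of these. Partition the unit sphere into at most $K\alpha^{1-d}$ cells of diameter at most $\alpha$, and consider the isolated points with directions in one cell.

Let $o=z+\epsilon e$ and $\bar o=\bar z+\epsilon\bar e$ be two of them, with $|z-\bar z|\le\rho_{i-1}$. Since $z\notin B(\bar o,\epsilon)$, we have $2\epsilon(z-\bar z)\cdot\bar e\le|z-\bar z|^2$. Using $\rho_{i-1}\le\alpha\epsilon$,

$$|\bar z-o|^2=\epsilon^2+|z-\bar z|^2+2\epsilon(z-\bar z)\cdot e\le\epsilon^2+4\epsilon\alpha\rho_{i-1}<(\epsilon+a\rho_i)^2.$$

As $o$ is isolated, the feet within $\rho_{i-1}$ of $z$ are covered by fewer than $M$ balls of radius $\rho_i$ centered at such feet. Start with a cover by $K\rho_0^{-d}$ balls of radius $\rho_0$ centered at feet, and refine it $I$ times. Over all cells we obtain at most $K\alpha^{-3d}M^I$ representatives $(z,e)$. Each isolated $\bar o$ has a representative with $|\bar z-z|\le\lambda$ and $|\bar e-e|\le\alpha$.

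Fix a representative and let $n_0=\lceil\lambda^{-1/2}\rceil\le n$. By Lemma 3, except with probability $K\lambda^c$, at least $k=\lfloor c\log(1/\lambda)\rfloor$ instances are fresh at $z$ by time $n_0$. Except with probability $Kn_0\lambda^{d/2}\le K\lambda^{1/2}$, no instance falls in $B(z,\lambda^{1/2})$ by then. In that case all these fresh mistakes have scale $r\ge\lambda^{1/2}/2$.

The $j$th fresh mistake has $r\le\sqrt d\,5^{-j}$. For $j\ge k/2$ this is at most $K\lambda^c\le\alpha\le\epsilon$, if $I$ is large and $\alpha$ is small. For these $j$ use the target $B(z+\frac s2e,\frac s4)$, which lies in $B(z+\epsilon e,\epsilon)$.

Later fresh mistakes at $z$ fall in $B(z,3r)$, so trial $j$ has ended when trial $j+2$ starts. Apply Lemma 2 successively to the even $j$ between $k/2$ and $k-2$. Except with probability $K\lambda^c$, an instance $p$ is saved in one of their targets by time $n_0$, with $s\ge\kappa\lambda^{1/2}/10$. For every $\bar o$ with this representative, and for small $\alpha$,

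$$\big|p-(\bar z+\tfrac s2\bar e)\big|<\tfrac s4+\lambda+\tfrac{\alpha s}2\le\tfrac s2.$$

Hence $p\in B(\bar o,\epsilon)$.

The total failure probability for isolated points is at most $K\alpha^{-3d}M^I\lambda^c$, where $c$ does not depend on $I$. Choose $I$ large enough that also $cI/2\ge3d+2$. Since $M$ is polylogarithmic in $1/\alpha$, all the failure probabilities together are then at most $K\alpha$. Finally, take $\alpha$ to be a small constant times $\epsilon\delta$. Since $\lambda\ge\alpha^{I+2}$ and $\epsilon\delta\le1/4$, we have $3n\le(\epsilon\delta)^{-A}$ for a constant $A$. ■

Several consequences follow.

- One pass of the growth algorithm learns every polygon and every polyhedron. So does one pass with any threshold computed from the instances already seen.
- Adding correctly labeled instances preserves the conclusion. The theorem therefore covers any number of further passes.
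- Take $\epsilon=\delta=2^{-j}$ and apply the Borel–Cantelli lemma. Almost surely, the largest margin of a point misclassified by $S_n$ is $O(n^{-1/(2A)})$.

## 4 Convergence for Arbitrary Planar Concepts

The sample size in Theorem 1 depends on $\theta$, whereas Kibler and Aha's does not depend on the polygon. Some dependence is necessary for a guarantee that holds at all later times. If the concept is a tiny square in the middle of $\Omega$, the growth algorithm keeps a single instance for a long time. Its first positive instance then mislabels a large region.

At a prescribed time, however, no assumption on the concept is needed. In this section $d=2$ and the constants depend only on $\Lambda$.

**Theorem 2.** *Run the growth algorithm on any Borel concept in the unit square. For all $\epsilon\in(0,1/2]$ and $n\ge2$,*

$$\Pr(S_n\text{ is not an }\epsilon\text{-approximation})\le K\epsilon^{-5}n^{-1/4}\log^3n.$$

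We first bound the measure of the errors far from the boundary at time $n$.

**Lemma 5.** *The probability that $X_{n+1}$ is a mistake of margin at least $\epsilon/2$ is at most $K\epsilon^{-2}n^{-1/2}$.*

Proof: We may assume that $\epsilon^2n$ exceeds a large constant. Let $k\le K\epsilon^{-2}$ be the largest size of an $\epsilon/2$-separated set of points of margin at least $\epsilon/2$. We may assume $k\ge1$.

The distance from a mistake to every earlier saved instance is at least its margin. So at most $k$ mistakes have margin $\epsilon/2$ or more. Likewise, the $k$ disjoint balls of radius $\epsilon/8$ around the separated points each hold at most one saved instance. They are mutually-labeling sets in the sense of Dasgupta and So (2023). By Chernoff's bound, except with probability $e^{-c\epsilon^2n}$, at least $j_0=ck\epsilon^2n$ of the first $n$ instances are discarded.

Condition on the whole sequence of saved instances, but not on their arrival times. The numbers of instances discarded between successive saves are then independent geometric variables. A geometric variable is a mixture of Poisson variables. Hence so is the number $J_i$ of instances discarded before the $i$th save. For $j\ge1$ its conditional law satisfies

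$$\Pr(J_i=j)\le\sup_{v\ge0}e^{-v}v^j/j!\le j^{-1/2}.$$

The $i$th save occurs at time $n+1$ exactly when $J_i=n+1-i$. Sum over the at most $k$ indices $i$ that belong to mistakes of margin at least $\epsilon/2$ and have $n+1-i\ge j_0$. The probability in the lemma is at most $kj_0^{-1/2}+e^{-c\epsilon^2n}\le K\epsilon^{-2}n^{-1/2}$. ■

We also use two classical facts.

First, for $u,\delta'\in(0,1/2]$, a sample of $Ku^{-1}\log(1/u\delta')$ independent instances meets every open triangle of $\mu$-measure at least $u$, with probability at least $1-\delta'$ (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

Second, if $\phi$ is the distance to a nonempty compact planar set, then the area of $\{\phi\le\rho\}$ divided by $\rho^2$ is nonincreasing in $\rho$ (Kneser, 1951). When that set lies in $\Omega$, it follows that

$$U(h)=\{y\in\Omega:\epsilon-h\le\phi(y)\le\epsilon\}\quad\text{has area at most }Kh/\epsilon.\tag{4}$$

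Proof of Theorem 2: Suppose that $m(x)\ge\epsilon$ and that a nearest saved instance $p\in S_n$ has the wrong label. Choose coordinates with $p=(0,0)$ and $x=(0,D)$, where $\epsilon\le D\le\sqrt2$. Put $D'=D-\epsilon/4$. Let $V$ be the convex set of points of $\Omega$ that have $p$ as a nearest saved instance.

For $w\le\epsilon/4$, call the pair $(x,p)$ *$w$-wide* if $V$ contains one of the points $y_\pm=(\pm w,D')$. That point, $x$ and $(0,D')$ then span a triangle of area $\epsilon w/8$. Its interior points are misclassified and have margin at least $\epsilon/2$.

Put $w_0=\epsilon^2n^{-1/4}/12$. By Lemma 5 and Markov's inequality, a $w_0$-wide pair exists with probability at most $K\epsilon^{-5}n^{-1/4}$.

For the other pairs let $w_j=2^{-j}w_0$, and let $J\ge0$ be the first index with $w_J\le1/n$. There is some $j\le J$ such that the pair is not $w_j$-wide, and either $j=J$ or the pair is $w_{j+1}$-wide. Fix $j$ and put

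$$w=w_j,\qquad W=12w/\epsilon,\qquad b=\min\Big(n,\Big\lceil\frac{K_2\log n}{\epsilon w}\Big\rceil\Big),$$

with $K_2$ a large constant. Call the last $b$ of the $n$ instances *recent* and the others *old*.

Except on an event of probability $1/n$, the instance $p$ is recent. This is trivial if $b=n$. Otherwise $j<J$, and with the stated probability the recent instances meet every open triangle in $\Omega$ of area $\epsilon w/16$. If $p$ were old, the first recent instance in the pair's triangle would have been saved. That is impossible, since the triangle lies in $V$.

Since $y_+\notin V$, either some saved instance $q$ is closer to $y_+$ than $p$ is, or $y_+$ lies beyond a side of $\Omega$. In the latter case let $q$ be the mirror image of $p$ in that side. (Almost surely no instance lies on a side.) We call $q=(q_1,q_2)$ the right *blocker*. In both cases $|q-x|\ge D$ and $|q-y_+|<|y_+|$, that is,

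$$2Dq_2\le|q|^2<2wq_1+2D'q_2.$$

Eliminating $q_2$ gives $|q|^2<8Dwq_1/\epsilon\le Wq_1$. Also $-wq_1/D'<q_2\le|q|^2/(2D)$. Thus $q_1>0$ and

$$|q|^2\le W|q_1|,\qquad|q|\le W,\qquad|q_2|\le W|q_1|/\epsilon.\tag{5}$$

In the same way, $y_-$ gives a left blocker that satisfies (5) and has a negative first coordinate.

Let $F$ be the set of points of $\Omega$ at distance at least $\epsilon$ from $S_{n-b}$, and let $\phi$ be the distance to $F$. The recent instances are independent of $F$. Since $(0,\epsilon)\in F$, we have $\phi(p)\le\epsilon$. We distinguish three cases.

1. *Neither blocker is a recent instance.* If both are mirror images, then $p$ is within $W$ of two adjacent sides, a region of area at most $4W^2$.

   Otherwise we may assume that the right blocker is old. Take $o=(o_1,o_2)\in F$ with $|o|=\phi(p)$. We claim that some old blocker $q$ has $o_1q_1\ge-\frac32W^2$. If both are old, choose one with $o_1q_1\ge0$. If the left blocker $q^*$ is a mirror image, then $|o-q^*|\ge|o|$ because $o\in\Omega$. By (5),
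   $$2o_1q_1^*\le|q^*|^2+2\epsilon|q_2^*|\le3W|q_1^*|.$$
   So $o_1\ge-\frac32W$, and the right blocker has the claimed property.

   Now $\epsilon^2\le|o-q|^2\le\phi(p)^2+6W^2$, whence $p\in U(6W^2/\epsilon)$. By (4), this case has probability at most $KbW^2/\epsilon^2$.

2. *Exactly one blocker is a recent instance.* The other places $p$ in $U(W)$ or within $W$ of a side. A second recent instance lies within $W$ of $p$. By (4), the probability is at most $Kb^2W^3/\epsilon$.

3. *Both blockers are recent instances.* Then two recent instances lie within $W$ of a third. The probability is at most $Kb^3W^4$.

Since $b\le K\log n/(\epsilon^2W)$, the three bounds total at most $KW\epsilon^{-6}\log^3n$. The values of $W$ decrease geometrically from $\epsilon n^{-1/4}$. Summing over $j$ and adding the exceptional probability $(J+1)/n$ completes the proof. ■

Thus, up to logarithmic factors, $\epsilon^{-20}\delta^{-4}$ instances suffice for every planar concept. The boundary's length, its angles and the number of disjuncts play no role.

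## 5 Limits of the Growth Algorithm

The proximity algorithm needs only $O(\epsilon^{-d}\log(1/\epsilon\delta))$ instances. We now show that the growth algorithm needs more in both parameters.

**Theorem 3.** *Run the growth algorithm on uniformly distributed instances.*

*(a) Let $C$ be the upper half of the unit square. For all large $n$, with probability at least $cn^{-40}$, the set $S_n$ classifies all $n$ training instances correctly but is not a $1/8$-approximation.*

*(b) Let $d\ge2$, let $\epsilon$ be sufficiently small in terms of $d$, and let $n\ge\epsilon^{-2d}$. There are a finite union of cubes $C$, with total surface area at most 1, and a time $t\in[n/2,n]$ such that*

$$\Pr(S_t\text{ is not an }\epsilon\text{-approximation})\ge c\epsilon^{-2d}/n.$$

Proof: (a) Center the square at the origin and put $w=1/n$. With probability $(\pi w^8)^5$, the first five instances lie within $w^4$ of the following points, in order:

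$$p=(0,-w^2),\quad q_-=(-w,w^2),\quad q_+=(w,w^2),\quad p_-=(-w,-w^2),\quad p_+=(w,-w^2).$$

On arrival, the last four have nearest neighbors $p,p,q_-,q_+$ respectively, so all five are saved. The perturbations change squared distances by $O(w^4)$, which does not affect the comparisons below.

At $(0,1/8)$, the squared distance to $p$ is smaller than that to $q_\pm$ by $w^2/2$. This point has margin $1/8$ and is misclassified.

Now consider $(u,v)$ with $|u|,|v|\ge w$. In each pair $p_\pm,q_\pm$, the member with the correct label is nearer, by at least $4w^3$ in squared distance. If $v>0$, one of $q_\pm$ is also nearer than $p$, by at least $w^2$. All errors therefore lie in $\{|u|<w\}\cup\{|v|<w\}$, which has area at most $4/n$. The other instances avoid this set with probability at least $(1-4/n)^n\ge c$.

(b) Take $k=\lfloor1/(100\epsilon)\rfloor^d$ grid points $z_i$, spaced $100\epsilon$ apart and at least $50\epsilon$ from the faces of $\Omega$. Let $C$ be the union of cubes $Q_i$ of volume $1/n$ centered at these points. Their sides are at most $\epsilon^2$, so their diameters are at most $\epsilon$ and their total surface area is at most 1. Put $b=\lfloor\epsilon^{-d}\rfloor\le n/2$.

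If $S_{n-b}$ fails to be an $\epsilon$-approximation with probability at least $1/10$, take $t=n-b$. Otherwise, for each $i$, with probability at least $1/4-1/10$, the set $S_{n-b}$ is an $\epsilon$-approximation and no instance has yet fallen in $Q_i$. Two facts then hold at time $n-b$.

- No point of $Q_i$ has a nearest saved instance in $C$. Otherwise the segment to that instance would contain a misclassified point of margin at least $\epsilon$.
- The ball $B(z_i,10\epsilon)$ contains at most one saved instance $q$. Any mistake there had its nearest neighbor in another cube, and so was at least $80\epsilon$ from all earlier saved instances.

With conditional probability at least $(b/n)(1-K\epsilon^d)^b\ge cb/n$, exactly one of the last $b$ instances lies in $C\cup B(z_i,10\epsilon)$, and that instance $p$ lies in $Q_i$. By the first fact, $p$ is saved. Move a distance $2\epsilon$ from $p$, directly away from $q$ if $q$ exists. The resulting point lies outside $C$, has margin at least $\epsilon$, and has $p$ as its nearest neighbor in $S_n$.

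These events are disjoint for different $i$. Their total probability is at least $ckb/n\ge c\epsilon^{-2d}/n$, so we may take $t=n$. ■

The theorem has two consequences for Kibler and Aha's analysis.

- On the event in (a), further passes save nothing. Any number of passes therefore needs a sample size polynomial in $1/\delta$. Moreover, the sample fails to be $\epsilon$-dense only with exponentially small probability. So a concept set can be consistent with an $\epsilon$-dense sample without being an $\epsilon$-approximation. The proof of their Theorem 2 assumes otherwise. Our Theorems 1 and 2 recover its conclusion with a larger sample.
- By (b), any sample size beyond which one pass succeeds for all planar polygonal concepts of boundary length at most 1 must be at least $c\epsilon^{-4}/\delta$, for small $\epsilon$ and $\delta$. The exponent of $1/\epsilon$ is at least twice that of the proximity algorithm.

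## 6 Conclusions

For independent, noise-free instances with a density bounded above and away from zero, one pass of the growth algorithm gives an $\epsilon$-approximation after polynomially many instances in two settings. For regular concepts in any fixed dimension $d\ge2$, the guarantee is permanent and extends to every error-driven algorithm. For arbitrary planar concepts, it holds at each prescribed time with a bound that does not depend on the concept. Discarding instances has a real cost, since the growth algorithm cannot match the proximity algorithm's dependence on $\epsilon$ or on $\delta$ in the worst case.

We have not determined the best exponents, and the constant $A$ given by our proof is very large. We also do not know whether Theorem 2 extends to arbitrary concepts in three or more dimensions. Finally, our proofs require saved instances to stay in place, so they do not apply to instance-averaging algorithms.
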